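\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\bm{m}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\title{On the Exact Order of the Number of Linear Regions of Deep Maxout Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of linear regions is a basic measure of the expressive power of piecewise linear networks. For deep maxout networks of rank $k$, the order of its maximum is known when the hidden layers are at least twice as wide as the input. For narrower networks, the exponents of $k$ in the known upper and lower bounds can differ by a factor of two or more. We determine the exponent for every layered architecture. For any input dimension, depth and widths, the maximal number of linear regions is $\Theta(k^{e})$, where $e$ is the value of an explicit integer program, with closed forms in the main cases. We also treat arbitrary connections: the maximum for $n$ inputs and $M\ge n$ units is $\Theta(k^{\lfloor (n+M)/2\rfloor})$. For fixed $n$ and $k$, its growth rate per unit lies between $\sqrt{2k-1}$ and $2\sqrt{k-1}$. Thus a rank-$k$ unit in a deep network is worth a factor of order $\sqrt{k}$ rather than $k$. As an application, we obtain optimal rates for approximating a quadratic function.
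\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks with piecewise linear activations divide their input space into regions on which they are affine. Since the work of Pascanu et al.~\cite{PMB} and Mont\'ufar et al.~\cite{MPCB}, the largest possible number of these regions has been used to compare architectures, to quantify the benefit of depth, and to prove lower bounds in approximation theory~\cite{Tel,Yar}.

A maxout unit of rank $k$ returns the largest of $k$ affine functions~\cite{Good}. It includes the ReLU, max-pooling, and the best matching score among $k$ stored templates. In the last two examples the rank can be far larger than the number of units. This leads to a basic question: for a given architecture, how does the maximal number of linear regions grow with $k$?

Mont\'ufar, Ren and Zhang~\cite{MRZ} answered it for one layer, and for deep networks whose hidden layers have at least $2n$ units, where $n$ is the input dimension. Their bounds do not meet in general. For $L$ layers of width $m$, they place the exponent of $k$ between
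\begin{equation}\label{eq:old}
L\min\{n,\lfloor m/2\rfloor\}\qquad\text{and}\qquad L\min\{n,m\}.
\end{equation}
The gap concerns the common situation in which the input is not much smaller than the hidden layers. The upper bound is a product of bounds for single layers, each of which is sharp. An improvement must therefore use the interaction between layers.

We do this by regarding the outputs of all units as independent variables and requiring each of them to dominate its affine pieces. This defines one convex polyhedron, whatever the signs of the weights, and every activation region is one of its faces. A vertex of a polyhedron is determined by half of the constraints that are tight at it, so two units are needed for each factor of $k$. Width, bottlenecks and parity impose further restrictions, and we match all of them by a construction.

The main results are the following.
\begin{itemize}
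\item For every layered architecture we find the integer $e$ for which the maximal number of linear regions lies between $k^e$ and $Ck^e$, with $C$ independent of $k$ (Theorem~\ref{thm:main}). In general, neither bound in \eqref{eq:old} is correct. The width condition of~\cite{MRZ} turns out to be necessary for the order $k^{nL}$.
\item For $M$ units with arbitrary feedforward connections, the exponent is $\min\{M,\lfloor(n+M)/2\rfloor\}$ (Theorem~\ref{thm:skip}). The constants are explicit. They show that, for fixed $n$, the trivial bound $k^M$ is too large by an exponential factor for every $k\ge3$.
\item When $M/n$ is an odd integer, the least error with which $M$ units approximate $\|x\|_2^2$ on the unit cube is $\Theta(k^{-1-M/n})$ (Corollary~\ref{cor:approx}).
\end{itemize}

\subsection{Related Works}

\paragraph{Linear regions of neural networks.}
Lower bounds obtained by folding the input space go back to~\cite{PMB,MPCB,Tel}. Upper bounds for ReLU networks were developed in~\cite{Raghu,Serra,Hinz}. For maxout networks of width $n\ge2$, the paper~\cite{MPCB} gives the lower bound $k^{L-1+n}$, and~\cite{Serra} gives a first upper bound for deep maxout networks. The closest work is~\cite{MRZ}. It proves that one layer of $m$ units has at most $\sum_{j\le n}\binom mj(k-1)^j$ regions, that this is attained, and that \eqref{eq:old} holds. Its deep construction forms a zigzag as a difference of maxout units, and we use the same zigzag. Our construction also spreads a zigzag over several layers, lets the units carry other coordinates at no cost, and discards coordinates along the way. Expected numbers of regions for random maxout networks are studied in~\cite{Tseran}.

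\paragraph{Face numbers of polyhedra.}
Our upper bounds use Seidel's proof~\cite{Seidel} of the asymptotic form of McMullen's upper bound theorem~\cite{McM}. For one layer, counting regions is a problem about Minkowski sums~\cite{Weibel,AS,MRZ}. The reduction to small subsums in those works has a counterpart in our treatment of wide layers. Relaxing each unit to linear inequalities is standard for input convex and monotone networks~\cite{Amos,HL}; we apply the relaxation to arbitrary networks and count its faces. The sampling step in Theorem~\ref{thm:skip} is in the style of Clarkson and Shor~\cite{CS}, and its outcome resembles the bounds for balanced complexes~\cite{Stanley}. Chains of zigzags are analogous to the deformed products of polygons of Amenta and Ziegler~\cite{AZ}.

\subsection{Organization of This Paper}
Section~\ref{sec:pre} fixes the notation and the network models. Section~\ref{sec:layered} treats layered networks, and Section~\ref{sec:skip} treats skip connections and approximation. Section~\ref{sec:con} lists open questions. Complete proofs are in the appendices and do not depend on any cited result.

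\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{itemize}
\item We write $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$.
\item The input dimension is $n\ge1$, the rank is $k\ge2$, and the widths $\m=(m_1,\dots,m_L)$ are positive integers.
\item We put $M_l=m_1+\dots+m_l$ and $M_0=0$.
\item The letter $C$ denotes a constant that may change from line to line. It may depend on the architecture but not on $k$ or the network parameters. The same holds for the constants in $\Theta(\cdot)$.
\end{itemize}

\subsection{Maxout Networks}

\paragraph{Layered networks.}
A rank-$k$ network with architecture $(n;\m)$ maps $t_0=x\in\R^n$ to $t_L\in\R^{m_L}$ through
\[
t_{l,i}=\max_{j\in[k]}\bigl(\langle w_{l,i,j},t_{l-1}\rangle+\beta_{l,i,j}\bigr),\qquad l\in[L],\ i\in[m_l].
\]
All weights and biases are arbitrary real numbers.

\paragraph{Networks with skip connections.}
Such a network has $M$ ordered units. Each unit is the maximum of $k$ affine functions of $x$ and of all earlier units. The output is a scalar affine function of $x$ and of all units.

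\begin{de}[Linear regions]
A linear region of a continuous piecewise linear map is a connected component of the set of points near which the map is affine. We denote the maximal number of linear regions by $R_k(n;\m)$ for layered networks, and by $S_k(n,M)$ for networks with skip connections.
\end{de}

\begin{de}[Activation patterns]
A pattern $\sigma$ selects one index in $[k]$ for every unit. It is \emph{realized at $x$} if, on input $x$, the selected index is the unique maximizer in every unit. It is \emph{realized} if it is realized at some $x$.
\end{de}

The following standard fact lets us count patterns instead of regions; compare \cite[Section~3.1]{MRZ}.

\begin{lem}\label{lem:patterns}
The number $R_k(n;\m)$ equals the largest number of patterns realized by one network with architecture $(n;\m)$. For every such network, $\R^n$ is covered by at most $R_k(n;\m)$ convex sets on each of which the network is affine. The same statements hold for $S_k(n,M)$.
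\end{lem}

\section{The Number of Linear Regions for Layered Networks}\label{sec:layered}

The exponent is described by the following integer program.

\begin{de}[Schedules]\label{def:schedule}
A \emph{schedule} for $(n;\m)$ is a sequence of integers $r_0,\dots,r_L$ such that
\begin{equation}\label{eq:feasible}
r_0=n,\qquad 0\le r_l\le n,\qquad 2r_j\le m_l+r_l\quad(1\le l\le j\le L).
\end{equation}
Its \emph{value} is $\gamma_1+\dots+\gamma_L$, where
\begin{equation}\label{eq:gain}
\gamma_l=\min\left\{r_{l-1},\ m_l,\ \fl{\frac{m_l+r_{l-1}-r_l}{2}}\right\}.
\end{equation}
We write $e(n;\m)$ for the largest value of a schedule with $r_L=0$.
\end{de}

Taking $j=l$ in \eqref{eq:feasible} gives $r_l\le m_l$, so every $\gamma_l$ is nonnegative.

\begin{thm}[Exact Order for Every Layered Architecture]\label{thm:main}
For every architecture $(n;\m)$ there is a constant $C$ such that, for all $k\ge2$,
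\[
k^{e(n;\m)}\le R_k(n;\m)\le C\,k^{e(n;\m)}.
\]
\end{thm}

\paragraph{Proof Sketch.}
The two inequalities are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\paragraph{Step 1: From schedules to networks.}
Each input coordinate is processed separately by zigzags $Z=\varphi-\psi$, where $\varphi$ and $\psi$ are maxout units. Evaluating $\varphi$ already multiplies the number of patterns by $k$. The coordinate can be used again only after $\psi$ has also been evaluated, possibly in a later layer. The number $r_l$ counts the coordinates that are ready for use after layer $l$, and \eqref{eq:gain} counts the factors of $k$ that the layer can afford. A coordinate waiting for $\psi$ occupies two dimensions, which leads to \eqref{eq:feasible}.

\paragraph{Step 2: From regions to schedules.}
Each realized pattern is assigned a vertex of the polyhedron described in the introduction. If the constraints of the later layers already determine the output of some layer at that vertex, the count factors into two counts for shorter networks. Otherwise we count vertices of the polyhedron of an initial part of the network, after deleting the units of its last layer that take part in no tie. In both cases the resulting exponent is at most the value of a schedule.

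\begin{remark}
The exponent can be computed in $O(Ln^3)$ arithmetic operations by dynamic programming. The state after layer $l$ consists of $r_l$ and $\min\{2n,m_1+r_1,\dots,m_l+r_l\}$.
\end{remark}

\begin{remark}
We have $e(n;\m)=nL$ if and only if $m_l\ge2n$ for all $l<L$ and $m_L\ge n$. Indeed, the value $nL$ forces $r_0=\dots=r_{L-1}=n$, and then \eqref{eq:gain} gives exactly these conditions.
\end{remark}

The program has a closed form when all layers are wider than the input.

\begin{coro}[Layers Wider than the Input]\label{cor:wider}
Suppose that $m_l>n$ for all $l$. Call layer $l$ \emph{narrow} if $l<L$ and $m_l<2n$, and let $W$ be the number of other layers. Then
\[
e(n;\m)=nW+\sum_{B}\fl{\frac12\sum_{l\in B}m_l},
\]
where $B$ ranges over the maximal runs of consecutive narrow layers. In particular, for constant width $m$ with $n<m<2n$, the exponent is $n+\lfloor m(L-1)/2\rfloor$.
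\end{coro}

For constant width, the complementary range is as follows.

\begin{coro}[Constant Width at Most the Input Dimension]\label{cor:constant}
Let $n\ge m\ge2$ and $L\ge3$, and let $\chi\in\{0,1\}$ be the parity of $m$. Then
\[
e(n;m,\dots,m)=\fl{\frac{\min\{n,2m\}+mL-\chi}{2}}.
\]
\end{coro}

The following table compares the exponents for $L=10$ layers of width $m$.

\begin{center}
\begin{tabular}{l|ccccc}
$(n,m)$ & $(2,3)$ & $(3,3)$ & $(3,5)$ & $(8,4)$ & $(20,10)$\\ \hline
Lower bound from~\cite{MPCB,MRZ} & 11 & 12 & 20 & 20 & 50\\
Exact exponent & \textbf{15} & \textbf{16} & \textbf{25} & \textbf{24} & \textbf{60}\\
Upper bound from~\cite{MRZ} & 20 & 30 & 30 & 40 & 100
\end{tabular}
\end{center}

\section{The Number of Linear Regions for Networks with Skip Connections}\label{sec:skip}

We now fix only the number of units. By Lemma~\ref{lem:patterns}, the upper bound below also applies to every layered network with $M$ units.

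\begin{thm}[Exact Order for Arbitrary Connections]\label{thm:skip}
Let $n,M\ge1$, $k\ge2$ and $\nu=\min\{n,M\}$. Then
\[
k^{\nu}(2k-1)^{\lfloor (M-\nu)/2\rfloor}\le S_k(n,M)\le
\min\left\{k^M,\ 2^{2n+M+1}\binom{2n+M}{n}(k-1)^{\lfloor (n+M)/2\rfloor}\right\}.
\]
Consequently $S_k(n,M)=\Theta\bigl(k^{\min\{M,\lfloor(n+M)/2\rfloor\}}\bigr)$. Moreover, for fixed $n$ and $k$,
\begin{equation}\label{eq:rate}
\sqrt{2k-1}\le\liminf_{M\to\infty}S_k(n,M)^{1/M}\le\limsup_{M\to\infty}S_k(n,M)^{1/M}\le2\sqrt{k-1}.
\end{equation}
\end{thm}

\begin{remark}
For $k=2$ the upper bound in \eqref{eq:rate} is attained by iterating $z\mapsto|2z-1|$. For $k\ge3$ we have $2\sqrt{k-1}<k$. Hence, in fixed input dimension, a network of rank at least three realizes only an exponentially small fraction of its $k^M$ patterns.
\end{remark}

Together with a version of Yarotsky's squaring construction~\cite{Yar}, the theorem gives a sharp approximation rate.

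\begin{coro}[Optimal Approximation of a Quadratic Function]\label{cor:approx}
Let $M=(2s-1)n$ for an integer $s\ge1$. Then
\[
\inf_f\ \sup_{x\in[0,1]^n}\bigl|f(x)-\|x\|_2^2\bigr|=\Theta\bigl(k^{-1-M/n}\bigr),
\]
where $f$ ranges over the networks with skip connections and $M$ units of rank $k$.
\end{coro}

\section{Conclusions}\label{sec:con}

We have determined the order in the rank of the maximal number of linear regions for every layered maxout architecture, and for networks with unrestricted skip connections. A wide layer is limited by the dimension of its input. A sequence of narrow layers is limited instead by convexity, which allows one factor of $k$ for every two units.

We have not determined the leading constants. In particular, the two sides of \eqref{eq:rate} differ by a factor smaller than $\sqrt2$, and we do not know whether $2\sqrt{k-1}$ is attained for $k\ge3$. It would also be interesting to find the exponent for a prescribed sparse connection graph, or for units whose ranks grow at different rates.

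\appendix

\section{Proof of Lemma~\ref{lem:patterns}}

The argument is the same for both models. Let $P^*$ be the largest number of patterns realized by one network.

Fix a network, and assign a pattern to every input by choosing the smallest maximizing index in each unit. The inputs with a given pattern form a convex set, defined by weak and strict linear inequalities, on which the network is affine. Every linear region contains the nonempty interior of one of these sets.

Choose one point in each nonempty set. Go through the units from last to first, and subtract $j\varepsilon$ from the $j$-th bias of the current unit. For small $\varepsilon>0$, this makes the assigned index of that unit the unique maximizer at every chosen point. It also preserves the strict inequalities already obtained in later units. The final network realizes all the assigned patterns. Hence there are at most $P^*$ convex sets and at most $P^*$ linear regions.

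Conversely, take a network that realizes $P^*$ patterns. They remain realized under small changes of the parameters. The Jacobian belonging to a pattern is a polynomial in the weights, with one monomial for each path from an input to an output. Among the weights of the units, it involves exactly those that the pattern selects. Different patterns therefore give different polynomials. After a generic small perturbation, the $P^*$ Jacobians are distinct, and the network has at least $P^*$ linear regions. \hfill$\square$

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

We first show that residual connections are available at no cost.

\begin{lem}\label{lem:residual}
Let $d_0=n$ and $0\le d_l\le m_l$. Consider states $s_l\in\R^{d_l}$ given by
\[
s_0=x,\qquad s_l=A_ls_{l-1}+G_l\Phi_l(s_{l-1}),
\]
where $A_l,G_l$ are matrices and $\Phi_l$ is a layer of $m_l$ maxout units of rank $k$. Then the units of $\Phi_1,\dots,\Phi_L$ realize at most $R_k(n;\m)$ patterns.
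\end{lem}

\begin{proof}
Since $d_l\le m_l$, an arbitrarily small perturbation gives every $G_l$ full row rank, and it preserves the realized patterns. Choose $B_l$ with $G_lB_l=A_l$, and put $t_l=\Phi_l(s_{l-1})+B_ls_{l-1}$. Then $s_l=G_lt_l$. Adding one linear function to all pieces of a unit does not change its maximizing index. Hence $t_1,\dots,t_L$ are the layers of an ordinary network with the same patterns, and Lemma~\ref{lem:patterns} applies.
\end{proof}

\paragraph{The zigzag.}
Put $K=2k-1$ and
\begin{equation}\label{eq:zigzag}
\varphi(z)=Kz+2\sum_{j=1}^{k-1}(Kz-2j)_+,\qquad
\psi(z)=2\sum_{j=1}^{k-1}(Kz-2j+1)_+,\qquad Z=\varphi-\psi.
\end{equation}
Both $\varphi$ and $\psi$ are convex with $k$ pieces, all of which occur in $(0,1)$. Thus they are rank-$k$ units. The map $Z$ sends each of the $K$ intervals $(j/K,(j+1)/K)$, $0\le j<K$, affinely onto $(0,1)$. The pair $(\varphi,\psi)$ has a different pattern on each of these intervals.

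\paragraph{The construction.}
Fix a schedule and let $a_l=\max_{j\ge l}r_j$. Then $n=a_0\ge a_1\ge\dots\ge a_L$. We build a residual network from $n$ \emph{wires}, one for each input coordinate. Wire $i$ holds a number $z$, initially $x_i$. After layer $l$, exactly $r_l$ wires are \emph{ready}, $a_l-r_l$ are \emph{waiting}, and the others have been discarded. The state contains $z$ for a ready wire, and either $z$ or $(z,\varphi(z))$ for a waiting wire. By \eqref{eq:feasible}, its dimension for $l\ge1$ is at most
\[
r_l+2(a_l-r_l)=2a_l-r_l\le m_l.
\]
In each layer, a wire is copied unchanged or undergoes one of the following operations.
\begin{itemize}
\item \emph{Fold} a ready wire: replace $z$ by $\varphi(z)-\psi(z)$. This uses two units.
\item \emph{Open} a ready wire: store $\varphi(z)$ next to $z$ and declare the wire waiting. This uses one unit.
\item \emph{Park} a ready wire: declare it waiting. This uses no unit.
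\item \emph{Close} a waiting wire: declare it ready, and, if $\varphi(z)$ is stored, replace the pair by $\varphi(z)-\psi(z)$. This uses at most one unit.
\end{itemize}
All these updates have the form allowed in Lemma~\ref{lem:residual}.

Suppose first that $r_l\ge r_{l-1}$. Close $r_l-r_{l-1}$ wires, which is possible since $r_l\le a_{l-1}$. Fold $\gamma_l\le r_{l-1}$ of the wires that were already ready. This uses at most $2\gamma_l+r_l-r_{l-1}\le m_l$ units.

Suppose next that $r_l<r_{l-1}$, and let $h=\min\{\gamma_l,r_{l-1}-r_l\}$. Open $h$ wires, park $r_{l-1}-r_l-h$ wires, and fold $\gamma_l-h$ of the remaining $r_l$ ready wires. This is possible since $\gamma_l\le r_{l-1}$. It uses $2\gamma_l-h$ units, and by \eqref{eq:gain} this is at most $m_l$ for either value of $h$.

In both cases $a_{l-1}-r_l$ wires are now waiting, and we discard $a_{l-1}-a_l$ of them. Unused units are given $k$ distinct constant pieces. Layer $l$ has performed exactly $\gamma_l$ folds and openings.

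\paragraph{The count.}
Suppose that wire $i$ is folded or opened $c_i\ge1$ times in total. Its units then include $\varphi$ and $\psi$ evaluated at the iterates $Z^{\circ j}(x_i)$ for $0\le j\le c_i-2$, and $\varphi$ evaluated at $Z^{\circ(c_i-1)}(x_i)$. Ties occur for only finitely many $x_i\in(0,1)$. Hence the units of this wire realize at least $K^{c_i-1}k\ge k^{c_i}$ patterns. Different wires depend on different coordinates, so these numbers multiply. Since $\sum_ic_i=\sum_l\gamma_l$, Lemma~\ref{lem:residual} gives $R_k(n;\m)\ge k^{\gamma_1+\dots+\gamma_L}$. \hfill$\square$

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

\subsection{A Stronger Statement}

For the induction we allow $n=0$, and we also count patterns over a prescribed output. Let $\tau\in\{0,m_L\}$. If $\tau=0$, a pattern is \emph{$\tau$-realized} if it is realized. If $\tau=m_L$, a target $y\in\R^{m_L}$ is given, and a pattern is \emph{$\tau$-realized} if it is realized at a point where $t_L=y$ and the Jacobian of $t_L$ has rank $m_L$.

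Let $N(n;\m;\tau)$ be the largest number of $\tau$-realized patterns over all rank-$k$ networks and all targets. Let $E(n;\m;\tau)$ be the largest value of a schedule with $r_L=\tau$. If there is no such schedule, we put $E=-\infty$ and $k^{E}=0$. Both $N$ and $E$ are nondecreasing in $n$: additional inputs can be ignored, and raising $r_0$ preserves \eqref{eq:feasible} and does not decrease $\gamma_1$.

For $p<L$, we call layers $p+1,\dots,L$ the \emph{tail} after layer $p$, and write
\[
N^p(d)=N(d;m_{p+1},\dots,m_L;\tau),\qquad E^p(d)=E(d;m_{p+1},\dots,m_L;\tau).
\]
For the empty tail we put $N^L=1$ and $E^L=0$. A schedule $r_0,\dots,r_p$ for the first $p$ layers can be continued by any schedule for the tail with input dimension $r_p$. The result satisfies \eqref{eq:feasible}, because all later entries are at most $r_p$, and the values add. We refer to this as \emph{concatenation}.

Finally, define
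\begin{equation}\label{eq:D}
D_L=\tau,\qquad D_{l-1}=m_l+\min\{m_l,D_l\}\quad(l\in[L]).
\end{equation}
The corresponding numbers for the tail after layer $p$ are $D_p,\dots,D_L$.

\begin{prop}\label{prop:upper}
$N(n;\m;\tau)\le C\,k^{E(\min\{n,D_0\};\m;\tau)}$.
\end{prop}

With $\tau=0$, Lemma~\ref{lem:patterns} and the monotonicity of $E$, this gives the upper bound in Theorem~\ref{thm:main}.

\subsection{Two Lemmas}

A family of affine functions is in \emph{general position} if every subfamily with a common zero has linearly independent gradients. The first lemma is Seidel's argument~\cite{Seidel}.

\begin{lem}\label{lem:vertices}
Let $s_1,\dots,s_J$ be affine functions on $\R^d$ in general position, and let $Q=\{z:s_i(z)\ge0\text{ for all }i\}$. There is a linear function $c$ with the following property. At each vertex $v$ of $Q$, exactly $d$ of the functions vanish, and they split into sets $I^-(v)$ and $I^+(v)$ such that
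\begin{itemize}
\item $v$ is the unique minimizer of $c$ on the face of $Q$ where $I^-(v)$ vanishes;
\item $v$ is the unique maximizer of $c$ on the face of $Q$ where $I^+(v)$ vanishes.
\end{itemize}
In particular, $Q$ has at most $2\sum_{j\le d/2}\binom Jj$ vertices.
\end{lem}

\begin{proof}
The case $d=0$ is trivial. Otherwise choose $c$ whose gradient lies in the span of no $d-1$ of the gradients of the $s_i$. By general position, the functions vanishing at $v$ form a system of $d$ affine coordinates. Hence $c-c(v)=\sum_i\lambda_is_i$, where the sum is over these functions and every $\lambda_i$ is nonzero. Split them according to the sign of $\lambda_i$. Both assertions follow from this identity. One of the two sets has at most $d/2$ elements, and that set together with its sign determines $v$.
\end{proof}

The second lemma produces the schedules that we need. Put
\[
\kappa_l=\min\{n,m_1-1,\dots,m_l-1\},\quad \eta_l=\min\{\kappa_l,D_l\}\quad(0\le l<L),\qquad \eta_L=\tau.
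\]

\begin{lem}\label{lem:schedule}
Suppose that $n\le D_0$ and $\tau\le\kappa_{L-1}$. Then $E(n;\m;\tau)$ is greater than or equal to at least one of the numbers
\begin{equation}\label{eq:U}
U_*=\fl{\frac{n+M_L-\tau}{2}},\qquad
U_p=\fl{\frac{n+M_{p-1}+\kappa_{p-1}}{2}}+E^p(\eta_p)\quad(p\in[L]).
\end{equation}
\end{lem}

\begin{proof}
We have $\eta_0=n$. For $l\in[L]$ we have $\eta_l\le\kappa_{l-1}$ and $\eta_l\le m_l\le D_{l-1}$, so $\eta$ is nonincreasing. Let $p$ be the first index in $[L]$ such that
\begin{equation}\label{eq:wide}
m_p\ge\kappa_{p-1}+\eta_p,
\end{equation}
and let $p=L$ if there is none. For $1\le l<p$, let $\tilde\eta_l$ be the element of $\{\eta_l-1,\eta_l\}$ that has the parity of $n+M_l$. Define
\[
r_0=n,\qquad r_l=\max\{r_{l-1}-m_l,\ \tilde\eta_l\}\quad(1\le l<p),\qquad r_p=\eta_p.
\]
By induction and \eqref{eq:D}, for $0\le l<p$ we have
\begin{equation}\label{eq:inv}
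r_l\equiv n+M_l\pmod2,\qquad \eta_l-1\le r_l\le D_l,\qquad\text{and}\quad r_l\le m_l\ \text{ if }l\ge1.
\end{equation}

\emph{The layers before $p$.}
Let $1\le l<p$. We claim that $m_l\le\eta_{l-1}+\eta_l-1$. If $\eta_{l-1}=\kappa_{l-1}$, this is the failure of \eqref{eq:wide} at $l$. Otherwise $\eta_{l-1}=D_{l-1}\ge m_l+1$, because $D_l\ge1$ for $l<L$. By \eqref{eq:inv}, it follows that $m_l\le r_{l-1}+r_l+1$. Since $m_l$ and $r_{l-1}+r_l$ have the same parity, we obtain
\[
r_{l-1}-r_l\le m_l\le r_{l-1}+r_l.
\]
Thus $r_l\ge0$ and $\gamma_l=(m_l+r_{l-1}-r_l)/2$. Summing gives
\begin{equation}\label{eq:telescope}
\gamma_1+\dots+\gamma_{p-1}=\frac{n+M_{p-1}-r_{p-1}}{2}.
\end{equation}

\emph{Feasibility.}
The numbers $\mu_l=\max\{r_l,\eta_l\}$, $0\le l\le p$, are nonincreasing, and $\mu_0=n$. For $1\le l<p$, the inequalities $r_l\le m_l$, $\eta_l\le m_l-1$ and $\eta_l\le r_l+1$ give $2\mu_l\le m_l+r_l$. Also $r_p\le m_p$. Hence $r_0,\dots,r_p$ is a schedule for the first $p$ layers. Moreover, $r_{p-1}\le n$ and $r_{p-1}\le\mu_l\le m_l$ for $1\le l<p$, so $r_{p-1}\le\kappa_{p-1}+1$.

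\emph{Layer $p$.}
Write $r=r_{p-1}$ and $\kappa=\kappa_{p-1}$. Suppose that \eqref{eq:wide} holds. Then $\kappa\le m_p\le D_{p-1}$, so $\eta_{p-1}=\kappa$ and $|r-\kappa|\le1$. Therefore $\lfloor(r+\kappa)/2\rfloor=\min\{r,\kappa\}$. This number is at most $r$ and at most $m_p$, and by \eqref{eq:wide} it is at most $\lfloor(m_p+r-r_p)/2\rfloor$. Thus $\gamma_p\ge\lfloor(r+\kappa)/2\rfloor$. Equation \eqref{eq:telescope} and concatenation give $E(n;\m;\tau)\ge U_p$.

If \eqref{eq:wide} fails, then $p=L$ and $m_L-\tau<\kappa$. Since $D_{L-1}=m_L+\tau$, we get $\eta_{L-1}\ge m_L-\tau$. By \eqref{eq:inv}, $m_L-\tau-1\le r\le m_L+\tau$. Hence $\gamma_L=\lfloor(m_L+r-\tau)/2\rfloor$, and \eqref{eq:telescope} gives $E(n;\m;\tau)\ge U_*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:prop}

We use induction on $L$, for all $n$, $\m$ and $\tau$ at once. When $L=1$, the argument uses only the conventions for the empty tail.

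\paragraph{Step 1: Large input dimension.}
Suppose that $n\ge D_0$. The first layer has at most $k^{m_1}$ patterns, and the rest of a $\tau$-realized pattern is $\tau$-realized by the tail. By induction,
\[
N(n;\m;\tau)\le k^{m_1}N^1(m_1)\le C\,k^{m_1+E^1(\min\{m_1,D_1\})}.
\]
The choice $r_0=D_0$, $r_1=\min\{m_1,D_1\}$ gives $\gamma_1=m_1$. By concatenation, the exponent is at most $E(D_0;\m;\tau)$, as required. From now on we assume $n<D_0$.

\paragraph{Step 2: The polyhedron.}
Fix a network, and a target if $\tau>0$. Choose a box $\prod_i[\alpha_i,\alpha_i']$ whose interior contains a witness for each $\tau$-realized pattern. We count the patterns that have a witness there. Regard $(x,t_1,\dots,t_L)\in\R^{n+M_L}$ as independent variables, with $t_0=x$. We call the following affine functions \emph{slacks}:
\begin{itemize}
\item the box slacks $x_i-\alpha_i$ and $\alpha_i'-x_i$;
\item the slacks $t_{l,i}-\langle w_{l,i,j},t_{l-1}\rangle-\beta_{l,i,j}$ of layer $l$;
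\item if $\tau>0$, the $\tau$ terminal slacks $t_{L,i}-y_i$.
\end{itemize}
Each slack has its own constant term. A small change of these terms preserves the patterns being counted; for $\tau>0$ this follows from the rank condition. A family with dependent gradients has a common zero only when its constant terms lie in a proper subspace. We may therefore assume that the slacks are in general position.

Let $P$ be the polyhedron on which the terminal slacks vanish and all other slacks are nonnegative. A pattern $\sigma$ selects one slack for each unit. Let $F_\sigma$ be the face of $P$ on which the selected slacks vanish. On $F_\sigma$, the variables $t_l$ are the true outputs of the layers at $x$. Hence $F_\sigma$ is a nonempty polytope for every pattern being counted.

Let $v_\sigma$ be the lexicographically smallest point of $F_\sigma$, where the coordinates of $t_L$ are compared first, then those of $t_{L-1}$, and so on down to $x$. This is a vertex of $P$. Exactly $n+M_L$ slacks vanish there. We call them \emph{tight}, and they form affine coordinates on $\R^{n+M_L}$. All other slacks are positive near $v_\sigma$.

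Call a tight slack \emph{extra} if it is neither selected nor terminal. There are $n-\tau$ extra slacks. Let $b_l$ be the number of them in layer $l$, and put
\[
\delta_l=\tau+\sum_{j>l}b_j\qquad(0\le l\le L).
\]
Then $n\ge\delta_0\ge\dots\ge\delta_L=\tau$. For $l\ge1$, call a tight slack \emph{$l$-late} if it is terminal or belongs to a layer after $l$, and \emph{$l$-early} otherwise. There are $M_L-M_l+\delta_l$ late slacks. They are independent and involve only the $M_L-M_l+m_l$ variables $(t_l,\dots,t_L)$. Hence $\delta_l\le m_l$.

\paragraph{Step 3: Patterns with $\delta_p=m_p$ for some $1\le p<L$.}
Fix such a $p$, and let $\pi$ be the projection onto $(t_p,\dots,t_L)$. The $p$-late slacks are now affine coordinates on the range of $\pi$. Write $\sigma=(\sigma',\sigma'')$, where $\sigma'$ covers the first $p$ layers.

Let $F''$ be the set of $(t_p,\dots,t_L)$ at which the slacks of the tail are nonnegative, and at which the terminal slacks and those selected by $\sigma''$ vanish. This convex set depends only on $\sigma''$. We claim that $\pi(v_\sigma)$ is its lexicographically smallest point. If not, convexity gives smaller points $u\in F''$ arbitrarily close to $\pi(v_\sigma)$. Let $\tilde u$ be the point whose late slacks agree with those of $u$ and whose early slacks are zero. Then $\pi(\tilde u)=u$. For $u$ close enough, $\tilde u$ lies in $F_\sigma$ and is smaller than $v_\sigma$, a contradiction. In particular, the component $y'=t_p(v_\sigma)$ is determined by $\sigma''$.

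Now start at $v_\sigma$, give the early extra slacks a small positive value, and keep the other tight slacks at zero. This does not change $t_p$, so we obtain an input at which $\sigma'$ is realized and $t_p=y'$. If we then vary the late slacks near zero, $\sigma'$ stays realized and $t_p$ covers a neighborhood of $y'$. Thus $\sigma'$ is $m_p$-realized by the first $p$ layers with target $y'$.

There are at most $N^p(m_p)$ choices of $\sigma''$, and for each of them at most $N(n;m_1,\dots,m_p;m_p)$ choices of $\sigma'$. By induction, monotonicity and concatenation, the product is at most
\[
C\,k^{E(n;m_1,\dots,m_p;m_p)+E^p(m_p)}\le C\,k^{E(n;\m;\tau)}.
\]

\paragraph{Step 4: The remaining patterns.}
Let $\Sigma$ be the set of patterns not covered by Step~3, and assume that it is nonempty. Its members satisfy $\delta_l\le\kappa_l$ for all $l<L$. In particular $\tau\le\kappa_{L-1}$. By Lemma~\ref{lem:schedule}, it suffices to prove $|\Sigma|\le Ck^{U}$ for every number $U$ in \eqref{eq:U}.

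The polyhedron $P$ is defined by at most $Ck$ inequalities in general position in an affine space of dimension $n+M_L-\tau$. By Lemma~\ref{lem:vertices}, it has at most $Ck^{U_*}$ vertices. The selected slacks of $\sigma$ are tight at $v_\sigma$, so each vertex serves at most $C$ patterns. This proves $|\Sigma|\le Ck^{U_*}$.

Next fix $p\in[L]$. For $\sigma=(\sigma',\sigma'')\in\Sigma$, let $T$ be the set of its $p$-early slacks, so that $|T|=n+M_p-\delta_p$. We first count the pairs $(T,\sigma')$.

Let $P_p\subset\R^{n+M_p}$ be the polyhedron on which the box slacks and the slacks of the first $p$ layers are nonnegative. Its face on which $T$ vanishes is nonempty, and it is bounded because $T$ contains a slack of every unit. Choose a vertex $u$ of this face. Besides $T$, exactly $\delta_p$ slacks vanish at $u$. Hence at most $m_p+b_p+\delta_p=m_p+\delta_{p-1}$ slacks of layer $p$ vanish there. Each unit contributes at least one. The set $V$ of units of layer $p$ that contribute more than one therefore has size at most $\delta_{p-1}\le\kappa_{p-1}$.

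Delete the variables and slacks of the units of layer $p$ outside $V$. No remaining slack involves a deleted variable. Each deletion removes one dimension and exactly one vanishing slack. Thus $u$ projects to a vertex of a polyhedron in dimension $n+M_{p-1}+|V|$ that depends only on $V$. This vertex determines $x$, and $x$ determines $u$. There are at most $C$ choices of $V$, and at most $C$ choices of $(T,\sigma')$ for each $u$. By Lemma~\ref{lem:vertices}, the number of pairs $(T,\sigma')$ is at most
\begin{equation}\label{eq:prefix}
C\,k^{\lfloor(n+M_{p-1}+\kappa_{p-1})/2\rfloor}.
\end{equation}
For $p=L$, this is the desired bound.

For $p<L$, fix $T$. Its common zero set in $\R^{n+M_p}$ is an affine space of dimension $\delta_p\le\kappa_p$. Feeding the component $t_p$ of its points into the tail defines a network with $\delta_p$ inputs. This network $\tau$-realizes $\sigma''$. To see this, start at $v_\sigma$, give the late extra slacks a small positive value, and keep the other tight slacks at zero. If $\tau>0$, varying the terminal slacks near zero verifies the rank condition. By induction, the number of choices of $\sigma''$ is at most
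\[
N^p(\kappa_p)\le C\,k^{E^p(\min\{\kappa_p,D_p\})}=C\,k^{E^p(\eta_p)}.
\]
Multiplying by \eqref{eq:prefix} gives $|\Sigma|\le Ck^{U_p}$. Steps~3 and~4 together complete the induction. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:wider} and~\ref{cor:constant}}

We use the following consequence of \eqref{eq:gain}. We always have $2\gamma_l\le m_l+r_{l-1}-r_l$, and equality holds if
\begin{equation}\label{eq:exact}
r_{l-1}-r_l\le m_l\le r_{l-1}+r_l\qquad\text{and}\qquad m_l\equiv r_{l-1}+r_l\pmod2.
\end{equation}

\paragraph{Proof of Corollary~\ref{cor:wider}.}
Cut the network after every layer that is not narrow. Consider a resulting block $a,\dots,b$, and let $H=m_a+\dots+m_{b-1}$ be the total width of its narrow layers, possibly zero. For every schedule, $\gamma_b\le r_{b-1}$ gives
\[
2(\gamma_a+\dots+\gamma_b)\le H+r_{a-1}+r_{b-1}\le H+2n.
\]
So the block contributes at most $n+\lfloor H/2\rfloor$.

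Conversely, put $r_b=n$ at the end of each block, except that $r_L=0$. For $a\le l<b$, put $r_l=n$ if $m_a+\dots+m_l$ is even, and $r_l=n-1$ otherwise. This is a schedule because $m_l\ge n+1$. In a narrow layer, $m_l\le2n-1\le r_{l-1}+r_l+1$, so \eqref{eq:exact} holds by parity. Also $\gamma_b=r_{b-1}$. The block therefore contributes $(H+n+r_{b-1})/2=n+\lfloor H/2\rfloor$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:constant}.}
Let $\nu=\min\{n,2m\}$. Every schedule satisfies $2\gamma_1\le m+\nu-r_1$; when $n>2m$, this follows from $\gamma_1\le m$ and $r_1\le m$. Using $\gamma_L\le r_{L-1}$ and summing, we get
\[
2\sum_l\gamma_l\le\nu+m(L-1)+r_{L-1}\le\nu+mL.
\]
Let $m$ be odd. If $r_{L-1}<m$, the second inequality is strict. If $r_{L-1}=m$, then \eqref{eq:feasible} forces $r_1=r_2=m$, so $2\gamma_2=m-1$ and the first inequality is strict. This proves the upper bound.

For the lower bound we may assume $n=\nu$, by monotonicity. If $m$ is even, take $r_1=\dots=r_{L-1}=m$. The value is $\lfloor\nu/2\rfloor+(L-2)m/2+m$, as required. If $m$ is odd, then for $1\le l<L$ let $r_l\in\{m-2,m-1\}$ have the parity of $\nu+lm$, except that $r_1=m$ when $\nu=2m$. This is a schedule. Condition \eqref{eq:exact} holds for $2\le l<L$, since $r_{l-1}+r_l\ge2m-3\ge m$. It holds for $l=1$, since $\nu\ge m$ and the number $\nu-r_1\le m+1$ has the parity of $m$. Finally $\gamma_L=r_{L-1}$. The value is $(\nu+m(L-1)+r_{L-1})/2=\lfloor(\nu+mL-1)/2\rfloor$. \hfill$\square$

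\section{Proofs of Section~\ref{sec:skip}}

\paragraph{Proof of Theorem~\ref{thm:skip}.}
For the lower bound, apply the zigzag \eqref{eq:zigzag} to $x_1$ a total of $\lfloor(M-\nu)/2\rfloor$ times. Then apply one unit $\varphi$ to the result and one to each of $x_2,\dots,x_\nu$. This uses at most $M$ units and realizes $k^\nu(2k-1)^{\lfloor(M-\nu)/2\rfloor}$ patterns.

The upper bound $k^M$ follows from Lemma~\ref{lem:patterns}. For the other bound, put $d=n+M$, and form the slacks and the polyhedron $P\subset\R^d$ as in Step~2 of Appendix~\ref{app:prop}, with $\tau=0$. This construction does not use the layer structure. For each realized pattern $\sigma$, choose a vertex $v_\sigma$ of the polytope $F_\sigma$. If unit $u$ has $1+q_u$ tight slacks at this vertex, then $\sum_uq_u\le n$. Hence the vertex serves at most $\prod_u(1+q_u)\le2^n$ patterns.

Group the slacks by unit or by input coordinate. There are $d$ groups, each of size at most $k$. List the $d$ tight slacks at $v_\sigma$ as follows: first the $M$ selected ones in the order of the units, and then the $n$ extra ones sorted by group. There are at most $\binom{2n+M}{n}$ possible sequences of groups. Fix one, and let $\Sigma$ be the corresponding set of patterns. Each position in the list now has at most $k$ possible entries.

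Regard the sets $I^\pm(v_\sigma)$ of Lemma~\ref{lem:vertices} as sets of positions $I^\pm_\sigma\subset[d]$. If $I^-_\sigma\subset A\subset[d]$, then $v_\sigma$ is the unique minimizer of $c$ on the face where the slacks in the positions $A$ vanish. Hence
\[
\bigl|\{\sigma\in\Sigma:I^-_\sigma\subset A\}\bigr|\le2^nk^{|A|}.
\]
Let $A$ contain each position independently with probability $\rho=1/(k-1)$. Taking expectations gives
\[
\sum_{\sigma\in\Sigma}\rho^{|I^-_\sigma|}\le2^n(1-\rho+\rho k)^d=2^{n+d}.
\]
So at most $2^{n+d}(k-1)^{\lfloor d/2\rfloor}$ patterns in $\Sigma$ satisfy $|I^-_\sigma|\le d/2$. The same holds for $I^+_\sigma$, and every pattern falls into one of the two cases. Summing over the sequences of groups proves the bound. The remaining statements follow directly from the two bounds. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:approx}.}
Note that $1+M/n=2s$. By Lemma~\ref{lem:patterns} and Theorem~\ref{thm:skip}, the cube is covered by at most $Ck^{sn}$ closed convex subsets on which $f$ is affine. One of them has volume at least $C^{-1}k^{-sn}$, so it contains two points $a,b$ with $\|a-b\|_2\ge C^{-1/n}k^{-s}$. Since $f$ is affine on the segment between them and
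\[
\|a\|_2^2+\|b\|_2^2-2\Bigl\|\frac{a+b}{2}\Bigr\|_2^2=\frac{\|a-b\|_2^2}{2},
\]
the error is at least $\|a-b\|_2^2/8\ge C^{-2/n}k^{-2s}/8$.

For the upper bound, we use the identity
\[
K^2z^2=2\psi(z)+Z(z)^2\qquad(0\le z\le1).
\]
Indeed, where $|Kz-2j|\le1$ for an integer $j$, we have $Z(z)=|Kz-2j|$ and $\psi(z)=2jKz-2j^2$. Iterating the identity gives
\[
z^2=\sum_{j=1}^{s-1}\frac{2\psi\bigl(Z^{\circ(j-1)}(z)\bigr)}{K^{2j}}+\frac{\bigl(Z^{\circ(s-1)}(z)\bigr)^2}{K^{2(s-1)}}.
\]
The $2(s-1)$ units that compute the iterates of $Z$ also supply all terms of the sum. Replace the last square by its piecewise linear interpolant on $k$ equal intervals. This is one more unit, and its error is at most $1/(4k^2)$. Doing this for each coordinate uses $M$ units and gives a total error of at most $nk^{-2s}/4$. \hfill$\square$

\end{document}
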